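# Monotone affine variational inequalities on networks in near-linear time

Claude

*Autonomous unpublished manuscript*

We study solvable affine variational inequalities whose matrix has a nonnegative diagonal that dominates both its rows and its columns, and whose constraints have at most two nonzero coefficients, each equal to ±1. The matrix need not be symmetric or nonsingular. For a problem of size $m$ with integer data bounded by $U$, a randomized algorithm finds, with high probability, a point within $\varepsilon$ of the solution set in $m\log^{O(1)}(mU/\varepsilon)$ exact arithmetic operations. Neither nondegeneracy nor an interior point is required, and no condition number appears. The class contains both Eulerian Laplacian systems and the dual of minimum-cost flow. The main tool is a deterministic relaxation method for general sparse monotone linear complementarity problems.

**Keywords:** Variational inequalities, linear complementarity problem, error bounds, relaxation methods, network flows.

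## 1. Introduction

The subject of this paper is the affine variational inequality, which asks for $\bar x\in X$ with

$$(x-\bar x)^T(M\bar x+q)\ge 0\qquad\forall x\in X:=\{x\in\mathbb R^n\mid Ax\ge b\}.\tag{1}$$

We make three assumptions.

- **(A1)** $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ and $M_{ii}\ge\sum_{j\ne i}|M_{ji}|$ for every $i$.
- **(A2)** Each row of $A$ has one or two nonzero entries, and these are $\pm1$. Bounds such as $x\ge0$ count as rows of $A$.
- **(A3)** The entries of $M,q,b$ are integers of magnitude at most $U$, and the solution set $\bar X$ is nonempty.

By (A1), $M$ is positive semidefinite. It may be nonsymmetric, singular or zero. Let $m$ be $n$ plus the number of nonzeros in $M$ and $A$. Our main result (theorem 9) is that, under (A1)–(A3), a point within $\varepsilon$ of $\bar X$ can be found with high probability in $m\log^{O(1)}(mU/\varepsilon)$ operations.

Ferris and Mangasarian [6] bounded the distance to $\bar X$ by means of a symmetric quadratic program. They suggested solving a sequence of such programs, because symmetry allows relaxation methods to be used. This raises the question of whether asymmetry has a real computational price. Theorem 9 says that for the present class the price is at most polylogarithmic, and its proof applies relaxation to nonsymmetric problems directly.

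Fast algorithms are known for several special cases. Without constraints, (1) is a diagonally dominant linear system, which Cohen et al. [5] solve in near-linear time. For symmetric $M$ it is dual to a convex flow problem of the kind solved in time $m^{1+o(1)}$ by Chen et al. [3]. Near-linear time was obtained in [4] for symmetric Laplacians with sign constraints, and recently in [16] for minimum-cost flow, which corresponds to $M=0$. These constrained problems are all minimization problems, whereas $Mx+q$ is in general not a gradient. For the whole class, the best earlier bound that we know is $\tilde O(m^{3/2})$. It results from an interior point method [9] with [5] as the linear solver.

The proof has three parts. Section 2 puts the problem in network form and gives an error bound with a polynomial constant. Section 3 gives a relaxation method for any sparse monotone linear complementarity problem (LCP). Section 4 shows that a logarithmic number of low-accuracy calls to this method suffice. The skew part of $M$ is tractable there because it is local in coordinates given by a laminar family of cuts (lemma 7).

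Several ingredients are borrowed. The relaxation method combines the extragradient step [10] with the potential of the multiplicative weights method [1]. The outer iteration keeps a wide-neighborhood invariant of the kind used in infeasible interior point methods [15]. The use of cut families as preconditioners goes back to Sherman [14], and cut coordinates normalized by capacity also appear in [16].

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, the positive part of $x$ is $x_+$, and the indicator vector of a set $S$ is $1_S$. A scalar added to a vector is added to every component. The symbol $\tilde O$ hides a fixed power of $\ell:=\log(mU/\varepsilon)$, where $m,U\ge2$ and $0<\varepsilon\le1$. An operation is an exact addition, subtraction, multiplication, division, square root or comparison.

## 2. Preliminary background

Let $G$ be a directed multigraph with two kinds of edges, called *links* and *constraints*. For an edge $e$ with tail $i(e)$ and head $j(e)$, put $\chi_e:=1_{i(e)}-1_{j(e)}$ and $\chi_e(S):=\chi_e^T1_S$. The edge *crosses* $S$ if $\chi_e(S)\neq0$. The links have positive integer weights $a_e$ that are balanced, meaning $\sum a_e\chi_e=0$. Their Eulerian Laplacian is

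$$L:=\sum_{\text{links}}a_e1_{i(e)}\chi_e^T=-\sum_{\text{links}}a_e\chi_e1_{j(e)}^T.\tag{2}$$

Averaging the two expressions gives $x^TLx=\|Bx\|^2$, where $B$ has the rows $\sqrt{a_e/2}\,\chi_e^T$. With $A$ having the rows $\chi_e^T$ of the constraints, the *network problem* is

$$Lx+q=A^Tf,\qquad s:=Ax-b\ge0,\qquad f\ge0,\qquad f^Ts=0.\tag{3}$$

The reduction of (1) to (3) uses the doubling devices of [7] and [8].

**PROPOSITION 1**

Under (A1)–(A3), one can construct in $O(m)$ operations a solvable problem (3) with $O(m)$ vertices and edges and with integer data bounded by $U$. A point within $\varepsilon/2$ of the $x$-part of one of its solutions yields a point within $\varepsilon$ of $\bar X$, both in the maximum norm.

*Proof*

Write $M=M_1+M_2$, where $M_2$ holds the positive off-diagonal entries. Write $A=A_1-A_2$, where $-A_2$ holds one entry from each row that has two nonzeros of the same sign. Consider (1) in the variables $(x^1,x^2)$ with the data

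$$\begin{bmatrix}M_1&-M_2\\-M_2&M_1\end{bmatrix},\quad\begin{bmatrix}q\\-q\end{bmatrix},\quad\begin{bmatrix}A_1&A_2\\-A_2&-A_1\end{bmatrix},\quad\begin{bmatrix}b\\b\end{bmatrix}.$$

If $\bar x$ solves (1) with multiplier $f$, then $(\bar x,-\bar x)$ solves the doubled problem with multiplier $(f,f)$. The doubled problem is monotone, so its solution set is convex. That set is also invariant under $(x^1,x^2)\mapsto(-x^2,-x^1)$. Hence each solution gives a solution $(x,-x)$ with $x=(x^1-x^2)/2$. Testing against points $(x',-x')$ shows that $x\in\bar X$.

Now add a vertex $0$ with $q_0=0$. Each nonzero off-diagonal entry $-a$ in position $(i,j)$ of the doubled matrix gives a link from $i$ to $j$ of weight $a$. A positive $i$th row sum gives a link from $i$ to $0$ of that weight, and a positive $j$th column sum gives one from $0$ to $j$. These weights are balanced. Every constraint becomes a difference of two variables, one of which may be $x_0$.

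Problem (3) is unchanged by adding a constant to $x$, and its equation at vertex $0$ follows from the others. For $x_0=0$ it is the Karush–Kuhn–Tucker system of the doubled problem. □

From now on we work with a solvable problem (3), and enlarge $m$ so that it bounds the numbers of vertices and edges. Put $D:=2m^3U^2$.

**LEMMA 2**

(*Error bound for the network problem*)

Problem (3) has a solution $(\bar x,\bar f)$ such that all components of $\bar x$, $\bar f$ and $\bar s:=A\bar x-b$ lie in $[0,D]$. If $x$ and $s=Ax-b$ satisfy

$$s\ge-\rho,\qquad\bar f^Ts\le\rho,\qquad\|B(x-\bar x)\|\le\rho,\tag{4}$$

then $\|x-x'\|_\infty\le7m^4UD\rho$ for some solution $(x',\bar f)$ of (3).

*Proof*

Take any solution, and suppose that two consecutive values of $\bar x$ differ by $g>mU$. Let $S$ be the set of vertices above this gap. Every constraint crossing $S$ is inactive and has its tail in $S$. Hence $1_S^TL\bar x=-q^T1_S\le mU$.

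By balance and the second expression in (2), $1_S^TL\bar x$ is at least $g$ times the weight of the links leaving $S$. So no link crosses $S$, and we may lower $\bar x$ on $S$ until $g=mU$. Repeating this and adding a constant gives $0\le\bar x\le m^2U$. Cancelling directed cycles in $\bar f$ gives $\bar f_e\le\|L\bar x+q\|_1\le D$.

Now assume (4). Along each link, $x-\bar x$ changes by at most $\sqrt2\rho$. So $\|x-\bar x-d\|_\infty\le2m\rho$ for some $d$ that is constant on each component of the graph of links. Every vector $d$ of this kind satisfies $Ld=L^Td=0$, and therefore $q^Td=\bar f^T(\bar s+Ad)$. Thus $(\bar x+d,\bar f)$ solves (3) whenever

$$\bar s+Ad\ge0,\qquad q^Td\le0.\tag{5}$$

Our $d$ violates (5) by at most $5m^2D\rho$, and $d=0$ is feasible.

With one variable per component, the matrix of (5) is an incidence matrix together with one integer row of 1-norm at most $mU$. Its subdeterminants are therefore at most $\beta:=mU$ in magnitude. For a feasible system with such an integer matrix in at most $m$ variables, the maximum-norm distance to the feasible set is at most $m\beta$ times the largest violation [13, theorem 10.5]. The bound follows. □

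We shall use the following result, which combines the hierarchical decomposition of Räcke, Shah and Täubig [12] with the approximate undirected maximum flow algorithm of Peng [11]. A family of sets is *laminar* if any two members are nested or disjoint.

**THEOREM 3**

(*Laminar congestion approximators* [11, 12])

Let the edges of $G$ have capacities $u_e>0$ whose ratios are at most $Q$, and let $c_S$ be the total capacity of the edges crossing $S$. In $m\log^{O(1)}(mQ)$ operations one can find a laminar family $\mathcal S$ of sets with $c_S>0$, and numbers $1\le\alpha,H\le\log^{O(1)}(mQ)$, such that:

(i) Each vertex lies in at most $H$ members of $\mathcal S$.

(ii) If $r$ sums to zero on each component of $G$ and $|r^T1_S|\le c_S$ for all $S\in\mathcal S$, then $r=\sum_e\varphi_e\chi_e$ with $|\varphi_e|\le\alpha u_e$. Such a $\varphi$ can be computed in $m\log^{O(1)}(mQ)$ operations.

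Both computations are randomized, with failure probability below any fixed power of $1/m$.

Under (ii), every such $r$ satisfies $r^Tx\le\alpha\sum_eu_e|\chi_e^Tx|$. By linear programming duality, every $x$ can therefore be written, up to a constant on each component of $G$, as

$$x=\sum_{S\in\mathcal S}\frac{z_S}{c_S}1_S\quad\text{with}\quad\sum_S|z_S|\le\alpha\sum_eu_e|\chi_e^Tx|.\tag{6}$$

## 3. A relaxation method for sparse monotone complementarity problems

In this section $N$ is any $k\times k$ positive semidefinite matrix, not necessarily symmetric, and we consider

$$z\ge0,\qquad F(z):=Nz+p\ge0,\qquad z^TF(z)=0.\tag{7}$$

**THEOREM 4**

(*Work bound for asynchronous relaxation*)

Suppose that each row and column of $N$ has at most $\Delta\ge1$ nonzeros and has 1-norm at most $\Delta$. Let $R\ge\max\{k,2\}$ be given such that some solution $\bar z$ of (7) satisfies $\|\bar z\|_1+\|F(\bar z)\|_1\le R$. For $0<\eta\le1$, a deterministic algorithm finds in $O(\Delta^3R\log^3R/\eta)$ operations a point $z\ge0$ with

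$$F(z)\ge-\eta,\quad z^TF(z)\le\eta k,\quad\|z\|_1\le2W,\quad\|F(z)\|_1\le3\Delta W,\tag{8}$$

where $W:=4R\ln(2R)$.

*Proof*

Put $\theta:=1/(2\Delta)$ and $\lambda:=\lceil\ln W\rceil/\eta$. The algorithm runs a clock $t$ from 0 to 1. It keeps a piecewise constant vector $w>0$, initially all ones, together with

$$v:=(w-\theta F(w))_+,\qquad\xi_i:=\lambda\int_{t_i}^tF_i(v).$$

Here $t_i$ is the time of the last update of coordinate $i$, initially 0. As soon as

$$|\xi_i|=\tfrac14\qquad\text{or}\qquad\lambda w_i(t-t_i)=\theta/9,\tag{9}$$

coordinate $i$ is updated by $w_i\leftarrow w_i/(1+\xi_i)$ and $t_i\leftarrow t$. Ties are processed in any order. The output is $z:=\int_0^1v$.

We first show that the error caused by holding $w_i$ fixed between updates is absorbed by the step from $w$ to $v$. Put

$$d:=w-v,\qquad g:=F(w)-d/\theta,\qquad a:=d/\theta-Nd.$$

Then $F(v)=a+g$ and $g\ge0$, and $g_i>0$ only if $d_i=w_i$. Since $\|N\|\le\Delta=1/(2\theta)$,

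$$\|a\|\le\frac{3\|d\|}{2\theta},\qquad d^TF(v)\ge\frac{\|d\|^2}{2\theta}+w^Tg\ge\frac{2\theta}{9}\|a\|^2+w^Tg.\tag{10}$$

Let $I$ be an interval from $t_i$ to a time no later than the next update of coordinate $i$. Write the value of $\xi_i$ at its end as $\xi=\xi'+\xi''$, where $\xi'=\lambda\int_Ia_i$ and $\xi''=\lambda\int_Ig_i\ge0$. From $|\xi|\le1/4$ we get

$$\xi^2=\xi\xi'+\xi\xi''\le\tfrac12\xi^2+\tfrac12\xi'^2+\tfrac14\xi''.$$

The Cauchy–Schwarz inequality and $\lambda w_i|I|\le\theta/9$ now give

$$2w_i\xi^2\le\lambda\int_I\Big(\frac{2\theta}9a_i^2+w_ig_i\Big).\tag{11}$$

For $c\ge0$ let $\Phi_c(w):=\sum_i(w_i-c_i\ln w_i)$. Dividing $w_i$ by $1+\xi$ increases $\Phi_c$ by at most $(c_i-w_i)\xi+2w_i\xi^2$. Let $\hat w(t)$ be the vector that would result from updating all coordinates at time $t$. Summing over all intervals and using (10) and (11), we obtain

$$\Phi_c(\hat w(t))-k\le\lambda\int_0^t(c-w+d)^TF(v)=\lambda\int_0^t(c-v)^TF(v).\tag{12}$$

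Take $c=\bar z$. By monotonicity, $(\bar z-v)^TF(v)\le-v^TF(\bar z)\le0$. Since $\bar z_i\ln\hat w_i\le\hat w_i/2+\bar z_i\ln(2R)$, inequality (12) gives $\|\hat w(t)\|_1\le W$. Also $\|p\|_1\le\Delta R$. Hence, at all times,

$$\|w\|_1\le\tfrac54W,\qquad\|v\|_1\le2W,\qquad\|F(v)\|_1\le3\Delta W.\tag{13}$$

This proves the last two bounds in (8).

For the first bound, sum over the intervals of coordinate $i$:

$$\lambda F_i(z)=\sum\xi\ge\sum\ln(1+\xi)=-\ln\hat w_i(1)\ge-\ln W.$$

For the second, convexity of $z^TF(z)$ and (12) with $c=0$ give $z^TF(z)\le\int_0^1v^TF(v)\le k/\lambda\le\eta k$.

It remains to count the work. The first rule in (9) causes at most $4\lambda\int\|F(v)\|_1$ updates, and the second at most $(9\lambda/\theta)\int\|w\|_1$. Since (13) holds after any finite number of updates, the clock reaches 1 after $O(\lambda\Delta W)$ of them.

An update changes $O(\Delta)$ components of $v$ and $O(\Delta^2)$ components of $F(v)$. Between such changes, $\xi_i$ and $\int v_i$ are linear in $t$, so they need attention only when their slopes change. Keeping the next update times in a heap, we spend $O(\Delta^2\log R)$ operations per update. □

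*Remark*

For fixed $\Delta$ and $\eta$, the work is nearly linear in the *sum* of the dimension and the 1-norm of a solution and its slack. A synchronous method pays for all $k$ coordinates in every iteration. For matrix games of relative accuracy $\eta/R$, the coordinate methods of [2] have bounds that contain either $(R/\eta)^2$, or $R/\eta$ times the square root of the number of nonzeros. Neither would give near-linear time below.

## 4. Solving the network problem in near-linear time

Fix the solution $(\bar x,\bar f)$ of lemma 2. Call a triple $P=(x,f,h)$ *admissible* if

$$Lx+q=A^Tf+B^Th,$$

and put $\Gamma_\tau(P):=(s+\tau)^T(f+\tau)+\|h\|^2$, where $s=Ax-b$. Two admissible triples satisfy

$$(s-s')^T(f-f')=\|B(x-x')\|^2-(h-h')^TB(x-x').$$

The right side is at least $\frac12\|B(x-x')\|^2-\|h\|^2-\|h'\|^2$. Therefore

$$(s+\tau)^T(f'+\tau)+(s'+\tau)^T(f+\tau)+\tfrac12\|B(x-x')\|^2\le\Gamma_\tau(P)+\Gamma_\tau(P').\tag{14}$$

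Let $C:=2^{13}$, $0<\delta\le2D^2$ and $\tau:=\delta^2/D^2$. A point $x^0$, together with positive weights $u_e$ on the constraints, is a *$\delta$-center* if some admissible $P^0=(x^0,f^0,h^0)$ satisfies

$$s^0_e+\tau\ge\delta/u_e,\qquad f^0_e+\tau\ge\delta u_e,\qquad\Gamma_\tau(P^0)\le Cm\delta^2.\tag{15}$$

The algorithm needs to know only $x^0$ and $u$.

The admissible triple $\bar P:=(\bar x,\bar f,0)$ has $\Gamma_\tau(\bar P)\le m\tau(D+\tau)\le5m\delta^2$. So (14) gives

$$(s^0+\tau)^T(\bar f+\tau)+(\bar s+\tau)^T(f^0+\tau)+\tfrac12\|B(x^0-\bar x)\|^2\le2Cm\delta^2.\tag{16}$$

Our aim is to pass from a $\delta$-center to a $\delta/2$-center. Fix a $\delta$-center, put $\sigma:=1/64$, and scale slacks and multipliers by

$$\hat s_e:=\frac{u_e(s_e+\tau/4)}{\delta},\qquad\hat f_e:=\frac{f_e+\tau/4}{\delta u_e}.$$

The admissible triple $P^r:=(P^0+3\bar P)/4$ will serve as a reference point. It has $s^r+\tau/4=(s^0+\tau+3\bar s)/4$, and likewise for $f^r$. Hence (15), (16) and $\bar s^T\bar f=0$ give

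$$\hat s^r\ge\tfrac14,\qquad\hat f^r\ge\tfrac14,\qquad\Gamma_{\tau/4}(P^r)\le\tfrac{C+6C}{16}m\delta^2\le\tfrac12Cm\delta^2.\tag{17}$$

**LEMMA 5**

Let $P$ be admissible, with $\hat s\ge0$, $\hat f\ge0$ and

$$(\hat s-\sigma)^T(\hat f-\sigma)+\|h\|^2/\delta^2\le1025m.\tag{18}$$

Then $\|\hat s+\hat f\|_1\le4Cm$, $\|B(x-x^0)\|=O(\delta\sqrt m)$ and $\Gamma_{\tau/4}(P)\le Cm\delta^2/4$.

*Proof*

By (18), $\Gamma_{\tau/4}(P)\le\delta^2(1025m+\sigma\|\hat s+\hat f\|_1)$. Apply (14) to $P$ and $P^r$ with $\tau/4$ in place of $\tau$. By (17),

$$(\tfrac14-\sigma)\|\hat s+\hat f\|_1+\frac{\|B(x-x^r)\|^2}{2\delta^2}\le(\tfrac12C+1025)m.$$

This gives the first claim and, with (16), the second. The third follows from $1025+4C\sigma\le C/4$. □

The next center will be an approximate solution of the following system in $(x,f,y,y')$:

$$\begin{aligned}&Lx+q=A^Tf,\qquad\hat f=\sigma+y+y',\\&0\le y\ \perp\ \hat s-\sigma\ge0,\qquad0\le y'\ \perp\ \hat s-\sigma+y'-64\ge0.\end{aligned}\tag{19}$$

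This system keeps $\hat s_e$ and $\hat f_e$ away from zero and keeps their sum large, and both properties survive small additive errors. The total gap is controlled by

$$(\hat s-\sigma)^T(y+y')\le y^T(\hat s-\sigma)+y'^T(\hat s-\sigma+y'-64)+1024m,\tag{20}$$

which holds for arbitrary vectors because $y'_e(64-y'_e)\le1024$.

From here on, give each link the capacity $u_e:=\sqrt{a_e/2}$.

**LEMMA 6**

System (19) has a solution with $\|\hat s+\hat f\|_1=O(m)$ and $\sum_eu_e|\chi_e^T(x-x^0)|=O(m\delta)$, where the sum runs over all edges.

*Proof*

Replace $L$ by $L+\nu I$ with $\nu>0$, and substitute $y'=(64+\sigma-\hat s)_+$. Then (19) is the optimality system of a continuous, strongly monotone variational inequality on the polyhedron $\{x\mid\hat s\ge\sigma\}$. This polyhedron contains $x^r$, so a solution $x=x_\nu$ exists. It satisfies

$$\nu x^T(x-x^r)-\tfrac14\|h^r\|^2\le(s-s^r)^T(f-f^r)\le\delta^2\big[(\hat s-\sigma)^T(\hat f-\sigma)+(\hat s^r-\sigma)^T(\hat f^r-\sigma)\big].$$

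By (20), the right side is bounded independently of $\nu$. Hence $\nu x_\nu\to0$ as $\nu\to0$.

The original system (19) is solvable with $q+\nu x_\nu$ in place of $q$. The vectors $q$ for which it is solvable form a finite union of polyhedra, which is closed. So (19) has a solution.

By (20), lemma 5 applies to $(x,f,0)$. It gives the first bound, and it shows that the links contribute $\|B(x-x^0)\|_1=O(m\delta)$ to the sum. For a constraint $e$, (15) gives

$$u_e|s_e-s^0_e|\le\delta\hat s_e+\frac{f^0_e+\tau}{\delta}\big((s^0_e+\tau)+\tau\big).$$

These terms sum to $O(m\delta)$ by (15) and (16). □

By lemma 6 and (6), the solution of (19) has 1-norm $O(\alpha m)$ in cut coordinates scaled by $\delta$. To use theorem 4 we also need sparsity in these coordinates. The following lemma is where the balance of the weights matters.

**LEMMA 7**

(*Locality of an Eulerian Laplacian on a laminar family*)

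Let $\mathcal S$ be laminar. Each link $e$ has a positive semidefinite matrix $\kappa_e$, indexed by the members of $\mathcal S$ that $e$ crosses and with entries in $[-1,1]$, such that

$$1_S^TL1_T=\sum_{\text{links }e\text{ crossing }S\text{ and }T}a_e\kappa_e(S,T)\qquad(S,T\in\mathcal S).$$

*Proof*

Let $\omega_{ST}$ be 1 if $T\subsetneq S$, $1/2$ if $T=S$, and 0 otherwise. Put

$$\kappa_e(S,T):=\big(1_S(i(e))-\omega_{ST}\big)\chi_e(T).$$

By (2) and $\sum a_e\chi_e(T)=0$, the sum of $a_e\kappa_e(S,T)$ over all links equals $1_S^TL1_T$.

For $S=T$ we have $\kappa_e(S,S)=\chi_e(S)^2/2$. For $S\ne T$, the entry is nonzero in exactly three cases:

- $S\cap T=\emptyset$ and $e$ runs from $S$ to $T$;
- $S\subset T$ and $e$ runs from $S$ to the complement of $T$;
- $T\subset S$ and $e$ runs from the complement of $S$ into $T$.

In each case $e$ crosses both sets, and the entry is $\chi_e(S)\chi_e(T)$. A link crossing both sets falls under these cases for exactly one of the pairs $(S,T)$ and $(T,S)$. Hence $\kappa_e(S,T)+\kappa_e(T,S)=\chi_e(S)\chi_e(T)$, so $\kappa_e$ is positive semidefinite. □

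**LEMMA 8**

Suppose that $\delta\ge(\varepsilon/mU)^{O(1)}$. From a $\delta$-center one can compute a $\delta/2$-center in $\tilde O(m)$ operations, provided that the two computations of theorem 3 succeed.

*Proof*

By (15) and (16), both $u_e$ and $1/u_e$ are at most $2Cm\delta/\tau$ for every constraint. So theorem 3 gives a family $\mathcal S$ with $\alpha,H=\tilde O(1)$. Each edge crosses at most $2H$ of its members. We seek the new point in the form

$$x=x^0+\delta\sum_S\frac{z_S}{c_S}1_S,\qquad\hat f=\sigma+y+y'.\tag{21}$$

*A sparse formulation.* Introduce a variable $z_{eS}$ whenever $e$ crosses $S$, and define

$$\tilde s_e:=\hat s^0_e+\sum_S\chi_e(S)z_{eS},\qquad g_{eS}:=\begin{cases}2\sum_T\kappa_e(S,T)z_{eT}&\text{for a link }e,\\-\chi_e(S)(y_e+y'_e)&\text{for a constraint }e.\end{cases}$$

Let $r:=Lx+q-A^Tf$. If $z_{eS}=u_ez_S/c_S$ for all $e$ and $S$, then $\tilde s=\hat s$, and lemma 7 gives

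$$\frac{r^T1_S}{\delta c_S}=\beta_S+\sum_e\frac{u_e}{c_S}g_{eS}.\tag{22}$$

Here $\beta_S$ is the value of the left side at $z=0$, $y=y'=0$.

A set may be crossed by many edges, so we break up these relations. For each $S$, take a binary tree of depth at most $J:=\lceil\log_2m\rceil$ whose leaves are the edges crossing $S$. For a node $t$, let $c_t$ be the total capacity of the leaves below it. Give each node a free variable $z_t$, which is $z_S$ at the root and $z_{eS}$ at leaf $e$. Give each nonroot node a second free variable $\pi_t$. Pair $\pi_t$ and $z_t$, respectively, with the equations

$$z_t-\frac{c_t}{c_{\operatorname{parent}(t)}}z_{\operatorname{parent}(t)}=0,\tag{23}$$

$$g_t+\beta_t-\pi_t+\sum_{t'\text{ child of }t}\frac{c_{t'}}{c_t}\pi_{t'}=0.\tag{24}$$

In (24), $g_t=g_{eS}$ is present only at leaves, $\beta_t=\beta_S$ is present only at the root, and $\pi_t$ is absent at the root. Add the complementarity conditions of (19), with $\tilde s$ in place of $\hat s$.

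The matrix of this mixed LCP is the sum of a skew-symmetric matrix, the blocks $2\kappa_e$, and the identity on $y'$. It is therefore positive semidefinite. Split each free variable into two nonnegative ones, and each equation into two inequalities. The result is a problem (7) with $k=O(Hm)$ and $\Delta=O(H)$.

This problem has a small solution. Take the solution from lemma 6, choose the $z_S$ by applying (6) to $(x-x^0)/\delta$, and put

$$z_t=\frac{c_t}{c_S}z_S,\qquad\pi_t=\sum_{e\text{ below }t}\frac{u_e}{c_t}g_{eS}.$$

Then $\sum|z_t|=O(J\alpha m)$ and $\sum|\pi_t|\le J\sum|g_{eS}|=O(JH\alpha m)$. The vectors $y,y'$ and their slacks have 1-norm $O(m)$. Thus theorem 4 applies with $R=O(JH\alpha m)=\tilde O(m)$.

*Recovering a center.* Run that algorithm with accuracy $\eta$, and define $x$ and $f$ by (21). Equations (23) and (24) hold to within $\eta$. From (23),

$$|z_{eS}-u_ez_S/c_S|\le J\eta.$$

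So $|\tilde s_e-\hat s_e|\le2HJ\eta$, and each $g_{eS}$ is within $4HJ\eta$ of its value in (22).

Add the equations (24) of one tree with weights $c_t/c_S$. The $\pi_t$ cancel, and the weights sum to at most $J+1$. Hence (22) gives

$$|r^T1_S|\le6HJ\eta\,\delta c_S.$$

Moreover $r=L(x-\bar x)-A^T(f-\bar f)$ sums to zero on each component of $G$. With $\gamma:=6\alpha HJ\eta$, theorem 3 therefore yields $r=\sum\varphi_e\chi_e$ with $|\varphi_e|\le\gamma\delta u_e$.

Add $\varphi_e$ to $f_e$ on the constraints, and put $h_e:=\varphi_e/u_e$ on the links. The resulting triple $P=(x,f,h)$ is admissible, and

$$\|\hat s-\tilde s\|_\infty\le\gamma,\qquad\|\hat f-\sigma-y-y'\|_\infty\le\gamma,\qquad\|h\|_\infty\le\gamma\delta.$$

The free variables contribute at least $-2\eta W$ to the gap in (8). So (20), with $\tilde s$ in place of $\hat s$, gives

$$(\tilde s-\sigma)^T(y+y')\le1024m+\eta(k+2W).$$

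By (8), the left side of (18) is then at most

$$1024m+\eta(k+2W)+\gamma(3\Delta+2)W+\gamma^2m.$$

Since $W=\tilde O(m)$ does not depend on $\eta$, we can choose $\eta$ with $1/\eta=\tilde O(1)$ so that (18) holds and $\gamma\le\sigma/4$.

With this choice, $\hat s_e,\hat f_e\ge\sigma/2$ and $\hat s_e+\hat f_e\ge64$. Hence $\hat s_e\hat f_e\ge1/4$. The weights

$$u'_e:=\sqrt{\frac{f_e+\tau/4}{s_e+\tau/4}}$$

therefore satisfy the first two conditions of (15) with $\delta/2$ and $\tau/4$ in place of $\delta$ and $\tau$. Lemma 5 gives the third. All of this takes $\tilde O(m)$ operations. □

We can now prove the main result.

**THEOREM 9**

(*Near-linear time solution of the affine variational inequality*)

Let (A1)–(A3) hold and let $0<\varepsilon\le1$. There is a randomized algorithm that uses $m\log^{O(1)}(mU/\varepsilon)$ operations and, with probability at least $1-1/m$, returns a point $x$ with

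$$\min_{x'\in\bar X}\|x-x'\|_\infty\le\varepsilon.$$

*Proof*

Pass to (3) by proposition 1. For $\delta=2D^2$, the point $x^0=0$ with all constraint weights $u_e=1$ is a $\delta$-center. To see this, take $f^0=\bar f$ and $h^0_e=\sqrt{2a_e}\,\bar x_{j(e)}$. By (2), $B^Th^0=-L\bar x$, so the triple is admissible. Since $\tau=2\delta$, the components of $s^0+\tau$ and $f^0+\tau$ lie in $[\delta,3\delta]$. Also $\|h^0\|^2\le m\delta^2$.

Apply lemma 8 repeatedly. Once $\delta\le1$, (15) and (16) show that the current center satisfies (4) with $\rho=2Cm\delta$. By lemma 2 we may stop when $14Cm^5UD\delta\le\varepsilon/2$, which happens after $O(\ell)$ rounds.

If $\ell\le m$, a union bound over the calls to theorem 3 gives the stated probability. If $\ell>m$, replace theorem 3 by the family of subtrees of a rooted maximum-capacity spanning forest, and route $r$ in that forest. This is deterministic and has $\alpha,H\le m\le\ell$. □

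*Remark*

The last round also supplies multipliers for (3). The vector $f+\tau$ is positive, and it satisfies $(f+\tau)^Ts_+\le Cm\delta^2$ and $\|Lx+q-A^T(f+\tau)\|\le(mU)^{O(1)}\delta$. Thus the approximate solution comes with an approximate complementary flow.

## 5. Conclusion

Under (A1)–(A3), a monotone affine variational inequality can be solved to any prescribed distance from its solution set in a near-linear number of operations, with high probability. This holds whether or not the problem is symmetric or degenerate. Randomization enters only through theorem 3.

The count is in exact arithmetic. We have not analyzed rounding errors or tried to reduce the power of the logarithm. Theorem 4 uses no network structure, so it may be of use for other classes that have sparse coordinates satisfying an estimate like (6) under every scaling.

## References

[1] S. Arora, E. Hazan and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. 8 (2012) 121–164.

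[2] Y. Carmon, Y. Jin, A. Sidford and K. Tian, Coordinate methods for matrix games, in: *Proc. 61st IEEE FOCS* (2020).

[3] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: *Proc. 63rd IEEE FOCS* (2022).

[4] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629 (2021).

[5] M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in: *Proc. 59th IEEE FOCS* (2018).

[6] M.C. Ferris and O.L. Mangasarian, Error bounds and strong upper semicontinuity for monotone affine variational inequalities, Ann. Oper. Res. 47 (1993) 293–305.

[7] K.D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University (1996).

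[8] D.S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, Math. Prog. 62 (1993) 69–83.

[9] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Prog. 44 (1989) 1–26.

[10] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976) 747–756.

[11] R. Peng, Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time, in: *Proc. 27th ACM–SIAM SODA* (2016).

[12] H. Räcke, C. Shah and H. Täubig, Computing cut-based hierarchical decompositions in almost linear time, in: *Proc. 25th ACM–SIAM SODA* (2014).

[13] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[14] J. Sherman, Nearly maximum flows in nearly linear time, in: *Proc. 54th IEEE FOCS* (2013).

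[15] Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, SIAM J. Optim. 4 (1994) 208–227.

[16] Maximum flow and minimum-cost flow in near-linear time, preprint, arXiv:2612.21496 (2026).
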